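\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\wt}{\mathsf{wt}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Iq}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}

\title{\LARGE\bf A short proof of the convergence rate of
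Sum-of-Hermitian-Squares hierarchies for the Pauli algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almasi, Bug\'ar, Rouz\'e and Brown bounded the error of the
Sum-of-Hermitian-Squares hierarchy for $d$-local qubit Hamiltonians in terms of
the smallest root of a Krawtchouk polynomial. We give a short, self-contained
proof of their theorem. It rests on two facts about conjugation by a random
Pauli string. If the probabilities are the squares of a low-degree polynomial in
the weight, then positive operators become sums of low-degree Hermitian squares.
If moreover the expected weight is small, then $d$-local operators barely move.
The proof computes no eigenvalues of the kernel, and it uses nothing about
Krawtchouk polynomials beyond their orthogonality. It also reduces the
dependence of the bound on $d$ from exponential to polynomial.
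\end{abstract}

\section{Introduction}

The ground state energy $H_{\min}$ of an $n$-qubit Hamiltonian $H$ is its least
eigenvalue. Estimating it to inverse polynomial precision is
$\mathsf{QMA}$-hard already for $2$-local Hamiltonians~\cite{KKR}, but lower
bounds can be certified by the \emph{sum-of-Hermitian-squares} (SOHS) hierarchy
of semidefinite programs~\cite{HM,PNA}. Write $\Vc_k$ for the complex span of
the Pauli strings of weight at most $k$, and $\Sigma_r$ for the cone of finite
sums $\sum_i A_i^\dagger A_i$ with all $A_i\in\Vc_r$. Level $r$ of the hierarchy
returns
\[
  H_r \eqdef \sup\{\lambda\in\mathbb{R} : H-\lambda\I\in\Sigma_r\}\le H_{\min}.
\]

Two independent works have bounded the error $H_{\min}-H_r$ for $H\in\Vc_d$.
Almasi, Bug\'ar, Rouz\'e and Brown~\cite{ABRB} treat all such Hamiltonians.
Klep, Leijenhorst and Magron~\cite{KLM} treat those with only even-weight terms,
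under a milder condition on $r$, and reach the others by adding a qubit. Both
works adapt the polynomial kernel method of Fang and Fawzi~\cite{FF}, following
its application to the binary and $q$-ary cubes by Slot and Laurent~\cite{SL},
and both obtain constants that are exponential in $d$.

\subsection{Results}

We give a simpler proof of the main theorem of~\cite{ABRB}, with a smaller
constant.

\begin{theorem}[cf.\ {\cite[Theorem~1]{ABRB}}]\label{thm:main}
Let $d\le n$ and $1\le r<n$, and let $H\in\Vc_d$ be Hermitian. Let
$\zeta=\zeta_{n,r+1}$ be the smallest root of the Krawtchouk polynomial
$\Kc^n_{r+1,4}$ in~\eqref{eq:kraw}. If $d(d+1)\,\zeta/n\le 1/2$, then
\[
  H_{\min}-H_r\le 2\gamma_d\,d(d+1)\norm{H}\,\frac{\zeta}{n},
\]
where $\gamma_d=1$ for $d\le1$ and $\gamma_d=d+3$ for $d\ge2$. In particular,
$\gamma_d\le(1+\sqrt2)^d$.
\end{theorem}

An optional refinement of one step gives $\gamma_d=2$ for all $d\ge2$
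(Remark~\ref{rem:two}). The proof also applies to qudits
(Remark~\ref{rem:qudits}).

\subsection{Outline of the proof technique}

We keep the framework of the kernel method, which asks for a linear map $\Phi$
that sends positive operators into $\Sigma_r$ and is close to the identity on
$\Vc_d$. The proofs in~\cite{ABRB,KLM} analyse $\Phi$ spectrally, in three
steps. They diagonalize a kernel on two copies of the system by means of
Krawtchouk identities. They estimate the eigenvalues of $\Phi$ using results
from~\cite{SL}. Finally, they bound the norm of each homogeneous component of
$H$, which is the source of the exponential constant.

We need none of these steps, because we work with $\Phi$ as an average of
conjugations,
\[
  \Phi(X)=\sum_{\Qb} u(\wt\Qb)^2\,\Qb X\Qb,\qquad \deg u= r.
\]
The Hermitian squares come from the same formula with $u$ in place of $u^2$
(Lemma~\ref{lem:sohs}). The distance from $\Phi$ to the identity is bounded
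directly in operator norm: about $n/w$ strings of weight $w$ fit side by side,
and by Markov's inequality for polynomials their effects on $X\in\Vc_d$ add up
to at most $2d^2\norm{X}$ (Lemma~\ref{lem:noise}). Only the expected weight of
$\Qb$ then matters, and it equals $\zeta$ when $u$ is proportional to
$\Kc^n_{r+1,4}(x)/(x-\zeta)$.

\section{Preliminaries}

\subsection{Notations}

Let $\Pc_n$ be the set of the $4^n$ Pauli strings
$\Qb=\mathrm{Q}_1\otimes\dots\otimes\mathrm{Q}_n$ with
$\mathrm{Q}_i\in\{\Iq,\X,\Y,\Z\}$. The \emph{support} of $\Qb$ is
$\{i:\mathrm{Q}_i\ne\Iq\}$, and its \emph{weight} $\wt\Qb$ is the size of the
support. The $3^w\binom nw$ strings of weight $w$ form the set $\Pc_{n,w}$. We
write $\norm{\cdot}$ for the operator norm and $\Vc_d^{\mathrm{sa}}$ for the
real space of Hermitian elements of $\Vc_d$.

Any two strings satisfy $\Qb\Pb\Qb=\pm\Pb$. On one qubit,
\begin{equation}\label{eq:twirl1}
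  \sum_{\sigma\in\{\Iq,\X,\Y,\Z\}}\sigma\tau\sigma=0
  \qquad\text{for }\tau\in\{\X,\Y,\Z\}.
\end{equation}
Applying this at a position where $\Qb$ and $\Qb'$ differ gives the usual
twirling identity
\begin{equation}\label{eq:twirl}
  4^{-n}\sum_{\Rb\in\Pc_n}\Rb\,\Qb\Qb'\,\Rb=\delta_{\Qb,\Qb'}\,\I
  \qquad\text{for }\Qb,\Qb'\in\Pc_n.
\end{equation}

\subsection{Two classical facts about polynomials}

For $0\le k\le n$, the Krawtchouk polynomial
\begin{equation}\label{eq:kraw}
  \Kc^n_{k,4}(x)\eqdef\sum_{i=0}^k(-1)^i3^{k-i}\binom xi\binom{n-x}{k-i}
\end{equation}
is the orthogonal polynomial of degree $k$ for the weights $3^w\binom nw$ on
$\{0,\dots,n\}$; see, e.g.,~\cite{Lev}. Thus its roots are real, and
\begin{equation}\label{eq:orth}
  \sum_{\Qb\in\Pc_n}\Kc^n_{k,4}(\wt\Qb)\,v(\wt\Qb)=0
  \qquad\text{for every polynomial $v$ of degree less than $k$.}
\end{equation}

The second fact is the endpoint case of A.~A.~Markov's inequality. We recall the
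standard proof, which allows matrix coefficients.

\begin{lemma}[Markov]\label{lem:markov}
Let $d\ge1$, and let $F$ be a matrix-valued polynomial of degree at most $d$
with $\norm{F(x)}\le1$ on $[-1,1]$. Then $\norm{F'(1)}\le d^2$.
\end{lemma}

\begin{proof}
Interpolate at $x_j=\cos(j\pi/d)$, $0\le j\le d$, to write
$F=\sum_jF(x_j)\ell_j$ with $\ell_j(x)=\prod_{i\ne j}\frac{x-x_i}{x_j-x_i}$.
Since $1=x_0>\dots>x_d$, the sign of $\ell_j'(1)$ is $(-1)^j=T_d(x_j)$, where
$T_d(\cos\theta)=\cos d\theta$ is the Chebyshev polynomial. Hence
$\norm{F'(1)}\le\sum_j|\ell_j'(1)|=\sum_jT_d(x_j)\ell_j'(1)=T_d'(1)=d^2$.
\end{proof}

\section{Construction of the linear map}

We use the kernel method~\cite{FF,SL,ABRB,KLM} in the following form, whose
hypotheses do not involve $\Phi^{-1}$.

\begin{prop}\label{prop:kernel}
Let $0\le\delta<1$, and let $\Phi$ be a linear map on $n$-qubit operators such
that
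\begin{enumerate}
\item[\textup{\textbf{(P0)}}] $\Phi(\I)=\I$ and
  $\Phi(\Vc_d^{\mathrm{sa}})\subseteq\Vc_d^{\mathrm{sa}}$;
\item[\textup{\textbf{(P1)}}] $\Phi(X)\in\Sigma_r$ for all $X\succeq0$;
\item[\textup{\textbf{(P2)}}] $\norm{X-\Phi(X)}\le\delta\norm{X}$ for all
  $X\in\Vc_d^{\mathrm{sa}}$.
\end{enumerate}
Then $H_{\min}-H_r\le\frac{\delta}{1-\delta}\norm{H}$ for every
$H\in\Vc_d^{\mathrm{sa}}$.
\end{prop}

\begin{proof}
By (P2), $\norm{\Phi(X)}\ge(1-\delta)\norm{X}$ on $\Vc_d^{\mathrm{sa}}$, so
$\Phi$ is a bijection of this finite-dimensional space. Write $H=\Phi(X)$ with
$X\in\Vc_d^{\mathrm{sa}}$, and let $X_{\min}$ be the least eigenvalue of $X$.
Then $H-X_{\min}\I=\Phi(X-X_{\min}\I)\in\Sigma_r$, and therefore
\[
  H_{\min}-H_r\le H_{\min}-X_{\min}\le\norm{H-X}\le\delta\norm{X}
  \le\frac{\delta}{1-\delta}\norm{H}.\qedhere
\]
\end{proof}

Define
\begin{equation}\label{eq:phi}
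  u(x)\eqdef c\,\frac{\Kc^n_{r+1,4}(x)}{x-\zeta},
  \qquad
  \Phi(X)\eqdef\sum_{\Qb\in\Pc_n}u(\wt\Qb)^2\,\Qb X\Qb,
\end{equation}
where $c>0$ is chosen so that the numbers $u(\wt\Qb)^2$ sum to $1$. This is
possible because the real polynomial $u$ has degree $r<n$, and so does not
vanish on all of $\{0,\dots,n\}$. Property (P0) is clear. By~\eqref{eq:orth}
with $k=r+1$ and $v=u$, we have $\sum_{\Qb}(\wt\Qb-\zeta)\,u(\wt\Qb)^2=0$, so
the expected weight is
\begin{equation}\label{eq:mean}
  \sum_{\Qb\in\Pc_n}u(\wt\Qb)^2\,\wt\Qb=\zeta .
\end{equation}

\subsection{Ensuring property (P1)}

\begin{lemma}\label{lem:sohs}
The map $\Psi(M)\eqdef\sum_{\Qb\in\Pc_n}u(\wt\Qb)\,\Qb M\Qb$ takes values in
$\Vc_r$, and every operator $B$ satisfies
\begin{equation}\label{eq:sohs}
  \Phi(B^\dagger B)=4^{-n}\sum_{\Rb\in\Pc_n}\Psi(\Rb B)^\dagger\,\Psi(\Rb B).
\end{equation}
In particular, \textup{(P1)} holds.
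\end{lemma}

\begin{proof}
Since $\wt\Qb=\sum_i(1-\delta_{\mathrm{Q}_i,\Iq})$ and $\deg u=r$, the function
$u(\wt\Qb)$ is a sum of functions $g(\Qb)$ that each depend on at most $r$
positions. If $\wt\Pb>r$, each such $g$ ignores some position $i$ in the support
of $\Pb$. Summing over $\mathrm{Q}_i$ first and using~\eqref{eq:twirl1} gives
$\sum_{\Qb}g(\Qb)\,\Qb\Pb\Qb=0$. So $\Psi$ annihilates the strings of weight
greater than $r$, and it maps every other string to a multiple of itself. This
proves the first claim.

The right-hand side of~\eqref{eq:sohs} expands to
\[
  \sum_{\Qb,\Qb'}u(\wt\Qb)\,u(\wt\Qb')\;\Qb B^\dagger
  \Bigl(4^{-n}\sum_{\Rb}\Rb\,\Qb\Qb'\,\Rb\Bigr)B\,\Qb',
\]
which is $\Phi(B^\dagger B)$ by~\eqref{eq:twirl}.
\end{proof}

\begin{remark}
The map~\eqref{eq:phi} is not new. It belongs to the family that~\cite{ABRB}
describes through Choi matrices, and Lemma~\ref{lem:sohs} replaces the
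factorization of the Choi matrix given there. The polynomial $u$ is the
classical solution of an extremal problem of
Chebyshev~\cite[Section~7.72]{Szego}. Extremal roots were used to analyse
sum-of-squares bounds in~\cite{dKL,FF,SL}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

It remains to establish (P2). Let $\Mc_w(X)$ be the average of $\Qb X\Qb$ over
$\Qb\in\Pc_{n,w}$. The next proof borrows from Nisan and Szegedy~\cite{NS} the
idea of applying Markov's inequality to disjoint blocks.
Inequality~\eqref{eq:blocks} is an operator analogue of the sensitivity bound of
Filmus, Hatami, Keller and Lifshitz~\cite[Theorem~3.3]{FHKL}.

\begin{lemma}\label{lem:noise}
For $d\ge1$, $X\in\Vc_d$ and $0\le w\le n$,
\[
  \norm{X-\Mc_w(X)}\le2(d^2+1)\,\frac wn\,\norm{X}.
\]
\end{lemma}

\begin{proof}
We may assume that $w\ge1$ and $\norm{X}=1$. Put $m=\lfloor n/w\rfloor$, and let
$\Qb^{(1)},\dots,\Qb^{(m)}\in\Pc_{n,w}$ have disjoint supports. Let $F(x)$ be
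the result of applying to $X$, in turn, the $m$ maps
\[
  M\longmapsto\frac{1+x}{2}\,M+\frac{1-x}{2}\,\Qb^{(j)}M\Qb^{(j)},
  \qquad j=1,\dots,m.
\]
For $x\in[-1,1]$ these are averages of unitary conjugations, so
$\norm{F(x)}\le1$. The $j$th map multiplies a string by $x$ if it anticommutes
with $\Qb^{(j)}$, and fixes it otherwise. A string of weight at most $d$ meets
at most $d$ of the $m$ supports, so $\deg F\le d$. At $x=1$ all the maps are the
identity, so the product rule and Lemma~\ref{lem:markov} give
\begin{equation}\label{eq:blocks}
  \Bigl\|\sum_{j=1}^m\bigl(X-\Qb^{(j)}X\Qb^{(j)}\bigr)\Bigr\|
  =2\norm{F'(1)}\le2d^2 .
\end{equation}
Now choose the tuple $(\Qb^{(1)},\dots,\Qb^{(m)})$ uniformly among those with
disjoint supports. By symmetry each $\Qb^{(j)}$ is uniform in $\Pc_{n,w}$, so
averaging~\eqref{eq:blocks} gives $m\norm{X-\Mc_w(X)}\le2d^2$. Add the trivial
bound $\norm{X-\Mc_w(X)}\le2$ and use $m+1\ge n/w$.
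\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d\le1$, then $H-H_{\min}\I$ is a sum of positive one-qubit operators. Their
square roots lie in $\Vc_1$, so $H_r=H_{\min}$.

Let $d\ge2$. Since $\Phi=\sum_{\Qb}u(\wt\Qb)^2\,\Mc_{\wt\Qb}$,
Lemma~\ref{lem:noise} and~\eqref{eq:mean} give (P2) with
\[
  \delta=2(d^2+1)\,\zeta/n .
\]
The hypothesis on $\zeta$ yields
$1-\delta\ge1-\frac{d^2+1}{d(d+1)}=\frac{d-1}{d(d+1)}>0$. By
Proposition~\ref{prop:kernel},
\[
  H_{\min}-H_r\le\frac{\delta}{1-\delta}\norm{H}
  \le2\,\frac{d^2+1}{d-1}\,d(d+1)\norm{H}\,\frac{\zeta}{n}.
\]
Finally, $\frac{d^2+1}{d-1}=d+1+\frac{2}{d-1}\le d+3\le(1+\sqrt2)^d$ for
$d\ge2$.
\end{proof}

\begin{remark}[An absolute constant]\label{rem:two}
Appendix~\ref{app:two} shows that the factor $2(d^2+1)$ in Lemma~\ref{lem:noise}
can be replaced by $\frac43(d^2+2)$. For $d\ge2$ one may then take
$\delta=\frac43d(d+1)\zeta/n\le\frac23$, so that
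\[
  H_{\min}-H_r\le3\delta\norm{H}=4d(d+1)\norm{H}\,\zeta/n .
\]
Thus Theorem~\ref{thm:main} holds with $\gamma_d=2$ for all $d\ge2$. For
comparison, the best value supplied by~\cite[Appendix~C]{ABRB} is the largest
coefficient that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ can have,
and this is at least $2^{d-1}$.
\end{remark}

\begin{remark}[Qudits]\label{rem:qudits}
An extension to local dimension $q$ is asked for in~\cite[Section~6]{KLM}.
Replace the Pauli matrices by the $q^2$ Weyl (clock and shift) unitaries, and
each conjugation by $M\mapsto\Qb M\Qb^\dagger$. Then~\eqref{eq:twirl1} persists,
and~\eqref{eq:twirl} becomes
$q^{-2n}\sum_{\Rb}\Rb^\dagger\Qb^\dagger\Qb'\Rb=\delta_{\Qb,\Qb'}\I$. In
Lemma~\ref{lem:noise}, the $j$th map multiplies a string by an affine function
of $x$, which is $1$ unless the string meets the support of $\Qb^{(j)}$. The
rest of the proof is unchanged, so Theorem~\ref{thm:main} holds with $\zeta$ the
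smallest root of $\Kc^n_{r+1,q^2}$, the orthogonal polynomial of degree $r+1$
for the weights $(q^2-1)^w\binom nw$.
\end{remark}

\section{Conclusion and future work}

The convergence rate of~\cite{ABRB} follows from the twirling identity, one
orthogonality relation and Markov's inequality. The resulting certificate is
explicit: it is~\eqref{eq:sohs} with $B=(X-X_{\min}\I)^{1/2}$, where
$\Phi(X)=H$. Our argument requires $\zeta/n$ to be of order at most $1/d^2$, as
in~\cite{ABRB}, while the even-weight bound of~\cite{KLM} allows order $1/d$. We
do not know whether a constant polynomial in $d$ is valid throughout that larger
range.

\appendix

\section{Proof of the estimate in Remark~\ref{rem:two}}\label{app:two}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let
$X=\sum_{\Pb}c_{\Pb}\Pb\in\Vc_d$ have norm $1$, let $1\le w\le n$, and put
$a=\norm{X-\Mc_w(X)}$. We show that $a\le\frac43(d^2+2)\,w/n$.

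As observed in~\cite[Appendix~C]{ABRB}, the polynomial
$G(x)=\sum_{\Pb}c_{\Pb}\,x^{\wt\Pb}\,\Pb$ has norm at most $1$ on $[-1,1]$.
Indeed, for $x\in[0,1]$ it arises from $X$ by applying
$M\mapsto xM+\frac{1-x}{4}\sum_\sigma\sigma M\sigma$ on each qubit, and
$G(-x)=\Y^{\otimes n}G(x)^{\top}\Y^{\otimes n}$. A string of weight $k$
anticommutes with exactly $2k$ of the $3n$ strings of weight one. Hence
$3n\,(X-\Mc_1(X))=4G'(1)$, and by Lemma~\ref{lem:markov} this operator has norm
at most $4d^2$.

For $0\le j<n$, multiply independent uniform elements of $\Pc_{n,j}$ and
$\Pc_{n,1}$. Up to a phase, the product is a string of weight $j+1$, $j$ or
$j-1$, with probabilities $\frac{n-j}{n}$, $\frac{2j}{3n}$ and $\frac{j}{3n}$.
By symmetry it is uniform given its weight. Setting $D_j=\Mc_j(X)-\Mc_{j+1}(X)$
and $D_{-1}=0$, we obtain
\[
  \norm{3(n-j)D_j-jD_{j-1}}=3n\norm{\Mc_j\bigl(X-\Mc_1(X)\bigr)}\le4d^2 .
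\]
Choose $j\in\{0,\dots,w-1\}$ with $\norm{D_j}$ largest. Then
$(3n-4j)\norm{D_j}\le4d^2$, and $a\le w\norm{D_j}$ by telescoping. It follows
that $(3n-4w)\,a\le4d^2w$, which is trivial when $3n\le4w$. Adding $4wa\le8w$
gives $3na\le4(d^2+2)\,w$.\qed

\end{document}
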